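# MINIMAX PEARSON RISK AND DIMENSION FOR A POISSON INTENSITY IN A CONVEX SET

Claude

*Autonomous unpublished manuscript*

A Poisson vector, or Poisson process, has intensity $\tau$ in a known convex set $T$. With Pearson loss $\int(\delta-\tau)^2/\delta$, when is the minimax risk $\rho(T)$ just a count of parameters? If $T$ has finite dimension $d$, the posterior mean for the uniform prior has risk at most $d$ throughout $T$, however small the counts. If $T$ is moreover a cone, or a translate of one, this rule is minimax and $\rho(T)=d$ *exactly*. The same argument extends the chi-square bound $d/(n+1)$ for Laplace's rule of succession to every $d$-dimensional convex family of densities. For convex $T$ of bounded total mass and any dimension, let $N(mT)$ be the largest dimension of a unit Fisher ball inside $mT$. Then $\rho(mT)\sim N(mT)$ whenever either side grows at a regular logarithmic rate. This gives sharp constants for Gaussian and Poisson mixtures with compactly supported mixing distributions. No lower bound on the intensities, and no bound on their ratios, is assumed.

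## 1. Introduction

Prior information about count data often confines the mean to a convex set of much smaller dimension than the data. Three settings are typical.

1. In spectroscopy and emission tomography, $\tau=b+A\lambda$, with known background $b$, known response matrix $A$ and unknown activities $\lambda\ge0$.
2. In finite mixture problems, the density is a convex combination of known densities, whose supports may overlap in any way.
3. In blurred images, the intensity is a continuous mixture of point spread functions. The dimension is infinite, but few directions can be resolved at a given exposure.

Large sample theory suggests a cost of one unit of information-normalized risk per resolvable parameter. That theory does not apply near the boundary of the positive cone, where expected counts are small and likelihood ratios are unbounded. A minimax statement has to include these points.

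Let $X$ be a Poisson process with integrable intensity $\tau$ on a $\sigma$-finite measure space. A vector of $p$ independent counts corresponds to counting measure on $\{1,\dots,p\}$. We study

$$L(\delta,\tau)=\int\frac{(\delta-\tau)^2}{\delta},\qquad R(\delta,\tau)=E_\tau L(\delta,\tau),\qquad \rho(T)=\inf_\delta\sup_{\tau\in T}R(\delta,\tau).\tag{1}$$

Johnstone and MacGibbon (1992) asked how far a constraint lowers the minimax risk from its unconstrained value $p$. Their loss, $\sum_i(\delta_i-\tau_i)^2/\tau_i$, evaluates Fisher information at the true mean. The loss (1) evaluates it at the estimate.

Some change of loss is unavoidable if dimension is to control risk. Consider the three-dimensional cone

$$\tau_i=\alpha+\beta\cos(2\pi i/p)+\gamma\sin(2\pi i/p),\qquad \alpha>(\beta^2+\gamma^2)^{1/2},\quad p\ge3.$$

Any one coordinate can tend to 0 while the others stay positive. Under their loss, a rule with finite maximum risk must therefore have $\delta_i=0$ whenever $X_i=0$. Its risk at $(1,\dots,1)$ is then at least $p/e$.

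For the loss (1), the parameter count is correct in the following senses.

1. If $T$ is convex of finite dimension $d$, an explicit rule has risk at most $d$ on $T$ (Section 2).
2. If $T$ is also a translate of a cone, then $\rho(T)=d$ (Section 3).
3. If $T$ is convex of bounded mass, then $\rho(mT)\sim c(\log m)^a(\log\log m)^b$, with $a,c>0$, if and only if the dimension $N(mT)$ defined below has the same asymptotics, with the same $c$ (Sections 4 and 5).

Section 5 also works out examples. Earlier work and the limits of the results are discussed in Section 6, and two geometric lemmas are proved in the Appendix.

**Notation.** Intensities and estimates belong to $L^1_+$, the nonnegative integrable functions. Inequalities between functions hold almost everywhere. For $b\in L^1_+$, put

$$\langle u,v\rangle_b=\int uv/b,\qquad \|u\|_b^2=\langle u,u\rangle_b,$$

with $0/0=0$ and $c/0=\infty$ for $c>0$. Thus $L(\delta,\tau)=\|\delta-\tau\|_\delta^2$ and $L(m\delta,m\tau)=mL(\delta,\tau)$. The Kullback–Leibler loss is $K(\tau,\delta)=\int[\tau\log(\tau/\delta)-\tau+\delta]$. Since $L$ is convex in $\delta$, allowing randomized rules does not change $\rho$.

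**Definitions.** (i) The *dimension* of a convex set is that of its affine hull.

(ii) A *Fisher ball* of dimension $k$ and radius $\gamma$ is a set
$$\{\tau_0+v:\ v\in V,\ \|v\|_{\tau_0}\le\gamma\},$$
where $V$ is a $k$-dimensional subspace of $L^1$ on which $\|\cdot\|_{\tau_0}$ is finite.

(iii) $N(T)$ is the supremum of the dimensions of the Fisher balls of radius 1 contained in $T$. By scaling, $N(mT)$ is the corresponding number for balls of radius $m^{-1/2}$ in $T$. It is nondecreasing in $m$.

## 2. Exact results for finite-dimensional sets

### 2.1. Poisson data

Let $T\subset L^1_+$ be convex of dimension $d<\infty$. It need not be closed or bounded. Write $d\sigma$ for Lebesgue measure on its affine hull, or for unit mass if $d=0$.

By fixing versions of a basis for the span of $T$, we may suppose that $\sigma\mapsto\sigma(x)$ is linear, and nonnegative on $T$, for every $x$. Let $S$ be the set of $x$ for which this map does not vanish identically on $T$. For $x\in S$ it is positive on the relative interior of $T$.

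For a finite configuration $\xi$ of points of $S$, counted with multiplicity, define

$$\ell_\xi(\sigma)=e^{-\int\sigma}\prod_{x\in\xi}\sigma(x),\qquad Z(\xi)=\int_T\ell_\xi(\sigma)\,d\sigma,\qquad \delta_\xi=\frac1{Z(\xi)}\int_T\sigma\,\ell_\xi(\sigma)\,d\sigma.\tag{2}$$

On $T$, the mass $\int\sigma$ equals the $L^1$ norm, and the product is a polynomial in $\sigma$. So the integrals converge and $Z(\xi)>0$. The barycenter $\delta_\xi$ lies in the relative interior of $T$, and

$$\delta_\xi(x)=Z(\xi+x)/Z(\xi),\qquad x\in S.\tag{3}$$

We call $\delta_X$ the *uniform Bayes rule* for $T$. Points of $X$ outside $S$, if any, are discarded. The analysis rests on an inequality that holds for every data set.

**Lemma 1.** *If $\xi$ has $n$ points and $\nu\in T$, then*

$$\sum_{x\in\xi}\frac{\nu(x)}{\delta_{\xi-x}(x)}+\int\delta_\xi\ \le\ n+\int\nu+d.\tag{4}$$

*Proof.* For $0\le t<1$, convexity gives $(1-t)T+t\nu\subset T$. A change of variables therefore shows that

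$$G(t):=\int_T\ell_\xi\big((1-t)\sigma+t\nu\big)\,d\sigma\le(1-t)^{-d}Z(\xi).$$

Equality holds at $t=0$, so $G'(0)\le dZ(\xi)$. For $t\le1/2$, the derivative of the integrand is dominated by a polynomial times $e^{-\int\sigma/2}$. Hence

$$G'(0)=\sum_{x\in\xi}\nu(x)Z(\xi-x)-nZ(\xi)-Z(\xi)\int\nu+Z(\xi)\int\delta_\xi .$$

Divide by $Z(\xi)$ and use (3). □

**Theorem 2.** *Let $T\subset L^1_+$ be convex of dimension $d<\infty$, and let $\delta$ be its uniform Bayes rule.*

(i) *For every $\tau\in T$, $R(\delta,\tau)\le d$.*

(ii) *For every $\tau\in L^1_+$, $E_\tau K(\tau,\delta)\le\inf_{\nu\in T}K(\tau,\nu)+d$.*

(iii) *If every member of $T$ is at least $b\in L^1_+$, then for every $\tau\in L^1_+$,*
$$R(\delta,\tau)^{1/2}\le d^{1/2}+\inf_{\nu\in T}\|\tau-\nu\|_b .$$

*Proof.* We may assume that $\tau$ vanishes off $S$. This is automatic in (i), and otherwise the right sides of (ii) and (iii) are infinite.

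The Mecke formula [Last and Penrose (2017), Theorem 4.1] states that, for measurable $h\ge0$,
$$E_\tau\sum_{x\in X}h(x,X-x)=E_\tau\int h(\cdot,X)\,\tau .$$
Taking expectations in (4) thus gives

$$E_\tau\int\tau\nu/\delta+E_\tau\int\delta\le\int\tau+\int\nu+d .$$

All the terms are finite, and we may rearrange them as

$$E_\tau\langle\tau-\delta,\ \nu-\delta\rangle_\delta\le d,\qquad \nu\in T.\tag{5}$$

The choice $\nu=\tau$ proves (i).

If $K(\tau,\nu)<\infty$, the inequality $\log z\le z-1$ yields

$$K(\tau,\delta)-K(\tau,\nu)=\int[\tau\log(\nu/\delta)+\delta-\nu]\le\langle\tau-\delta,\nu-\delta\rangle_\delta .$$

This proves (ii).

For (iii), suppose $\beta=\|\tau-\nu\|_b<\infty$. Since $\delta\ge b$, we have $\|\tau-\nu\|_\delta\le\beta$. The pointwise bound $(\tau-\delta)^2\le2(\tau-\delta)(\nu-\delta)+(\tau-\nu)^2$ shows that $R=R(\delta,\tau)$ is finite. By (5) and Cauchy–Schwarz,

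$$R\le d+E_\tau\langle\tau-\delta,\tau-\nu\rangle_\delta\le d+\beta\sqrt R .$$

Hence $\sqrt R\le\sqrt d+\beta$. □

The projection of $\tau$ on a convex set is characterized by an obtuse angle condition. Inequality (5) says that the uniform Bayes rule meets this condition on average, in its own Fisher metric, with error at most $d$.

### 2.2. Samples of fixed size

The argument also applies to a fixed number of observations, where linearity in the parameter can be weakened to concavity.

Let $\Theta\subset R^d$ be compact and convex with nonempty interior. Let $f(\theta,x)\ge0$ be jointly measurable. Suppose that, for each $x$, it is concave in $\theta$ and not identically zero. It is then bounded in $\theta$ and positive on the interior of $\Theta$.

Let $\Pi_n$ be the distribution on $\Theta$ with density proportional to $\prod_{i\le n}f(\theta,X_i)$, and put $\hat f_n(x)=\int f(\theta,x)\,\Pi_n(d\theta)$.

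**Theorem 3.** *If $n\ge0$ and $X_1,\dots,X_{n+1}$ are exchangeable, then for every $\theta_0\in\Theta$,*

$$E\,\frac{f(\theta_0,X_{n+1})}{\hat f_n(X_{n+1})}\le1+\frac d{n+1}.\tag{6}$$

*Proof.* Let $Z=\int_\Theta\prod_{i\le n+1}f(\theta,X_i)\,d\theta$, and let $Z_i$ be the same integral without the $i$th factor. Concavity and the change of variables in Lemma 1 give

$$\int_\Theta\prod_{i\le n+1}\big[(1-t)f(\theta,X_i)+tf(\theta_0,X_i)\big]\,d\theta\le(1-t)^{-d}Z .$$

Comparing derivatives at $t=0$, we find
$$\sum_if(\theta_0,X_i)Z_i/Z\le n+1+d.$$
By exchangeability, the expectation of each summand is the left side of (6). □

**Corollary 4.** *Let $X_1,X_2,\dots$ be i.i.d.*

(i) *Let $\mathscr F$ be a convex set of probability densities of dimension $d<\infty$, and let $\hat f_n$ be the posterior mean for the uniform prior on $\mathscr F$. If the true density $f$ belongs to $\mathscr F$, then*

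$$E\int\frac{(\hat f_n-f)^2}{\hat f_n}\le\frac d{n+1}.$$

*For an arbitrary true density $f$,*

$$EK(f,\hat f_n)\le\inf_{g\in\mathscr F}K(f,g)+\log\Big(1+\frac d{n+1}\Big).$$

(ii) *Let $w(\theta,x)$ be a measurable real-valued loss such that $e^{-\alpha w(\cdot,x)}$ is concave on $\Theta$, where $\alpha>0$. Form $\Pi_n$ from $f=e^{-\alpha w}$ and let $\bar\theta_n$ be its mean. For every $\theta_0\in\Theta$,*

$$E\big[w(\bar\theta_n,X_{n+1})-w(\theta_0,X_{n+1})\big]\le\frac d{\alpha(n+1)}.$$

*Proof.* For (i), take $\Theta$ to be the closure of $\mathscr F$ and $f(\theta,x)=\theta(x)$. With $\theta_0=f$, the left side of (6) is $E\int f^2/\hat f_n$, which gives the first bound. With $\theta_0=g$ and $K(f,g)<\infty$, Jensen's inequality gives the second.

For (ii), concavity gives $f(\bar\theta_n,x)\ge\hat f_n(x)$. Apply Jensen's inequality to (6) again. □

The case $n=0$ of Theorem 3, with $X_1$ nonrandom, is a classical fact about centroids that will be needed later. If $Q\subset L^1_+$ is bounded and convex, with finite dimension $q$ and centroid $c$, then

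$$\sigma\le(q+1)c\qquad\text{for all }\sigma\in Q.\tag{7}$$

## 3. A lower bound

Each direction of a large Fisher ball costs almost one unit of risk. Positivity supplies the control of likelihood ratios needed to prove this.

**Proposition 5.** *Let $0<\eta<1$. If $T\subset L^1_+$ contains a Fisher ball of dimension $k$ and radius $\gamma\ge\pi k\eta^{-3/2}$, then $\rho(T)\ge(1-3\eta)k$.*

*Proof.* Let $\tau_0$ be the center, and let $e_1,\dots,e_k$ be a basis of $V$ that is orthonormal for $\|\cdot\|_{\tau_0}$. Since $\tau_0\pm\gamma e_j\ge0$, we have $|e_j|\le\tau_0/\gamma$.

Put $a=\pi/\sqrt\eta$ and $\tau_\theta=\tau_0+\sum_j\theta_je_j$ for $\theta\in[-a,a]^k$. Then $\tau_\theta\in T$ and

$$(1-\eta)\tau_0\le\tau_\theta\le(1+\eta)\tau_0 .$$

The function $y\mapsto(y-t)^2/y$ decreases up to $t$ and increases afterwards. We may therefore truncate any rule $\delta$ to the same range. With $\hat\theta_j=\langle\delta-\tau_0,e_j\rangle_{\tau_0}$, Bessel's inequality gives

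$$L(\delta,\tau_\theta)\ge\frac{\|\delta-\tau_\theta\|_{\tau_0}^2}{1+\eta}\ge\frac1{1+\eta}\sum_j(\hat\theta_j-\theta_j)^2 .$$

Give the $\theta_j$ independent priors with density $a^{-1}\cos^2(\pi\theta_j/2a)$. Each has Fisher information $\pi^2/a^2=\eta$. The information in $X$ about $\theta_j$ is $\int e_j^2/\tau_\theta\le(1-\eta)^{-1}$.

The van Trees inequality [Gill and Levit (1995)] bounds a scalar Bayes mean squared error below by the reciprocal of the sum of the prior information and the mean sample information. Apply it to each $\theta_j$, conditionally on the others:

$$\rho(T)\ge\frac{k}{(1+\eta)\{(1-\eta)^{-1}+\eta\}}\ge(1-\eta)^3k\ge(1-3\eta)k.\qquad\square$$

**Theorem 6.** *Let $T=b+C$, where $b\in L^1_+$ and $C\subset L^1_+$ is a convex cone of dimension $d<\infty$. Then $\rho(T)=d$, and the uniform Bayes rule is minimax.*

*Proof.* Take $\tau_0$ in the relative interior of $C$, and let $V$ be the span of $C$. Each $v\in V$ is bounded in absolute value by a multiple of $\tau_0$. So $\|\cdot\|_{b+\tau_0}$ is a finite norm on $V$, and $C-\tau_0$ contains its ball of some radius $\gamma>0$.

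For $s\ge1$, we have $\|v\|_{b+\tau_0}\le\sqrt s\,\|v\|_{b+s\tau_0}$. Hence $T$ contains a $d$-dimensional Fisher ball of radius $\gamma\sqrt s$ about $b+s\tau_0$. Letting $s\to\infty$ in Proposition 5 gives $\rho(T)\ge d$. Theorem 2(i) gives the reverse inequality. □

## 4. Reduction to the largest Fisher ball

Theorem 2 charges one unit for every direction of $T$, including those in which $T$ is very thin. This section removes the charge for thin directions while keeping the leading constant. We use two geometric lemmas, the first of which is proved in the Appendix.

**Lemma 7.** *Let $B$ be a nonempty bounded subset of a normed space, let $\varepsilon>0$, and let $n\ge1$ be an integer. There exist $k\in\{0,\dots,n\}$ and $v_1,\dots,v_k\in B$ such that*

$$\Big\|\sum_ja_jv_j\Big\|\ge\frac{\varepsilon}{2n}\max_j|a_j|\qquad\text{for all }a\in R^k,$$

*and such that, if $k<n$, every point of $B$ is within $2\varepsilon$ of their span.*

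**Lemma 8.** *Let $T\subset L^1_+$ be convex, and let $\tau_0,\dots,\tau_k\in T$ all be at most $b$, where $k\ge1$. Suppose that, for some $\gamma>0$ and all $a\in R^k$,*
$$\Big\|\sum_{j=1}^ka_j(\tau_j-\tau_0)\Big\|_b\ge\gamma\max_j|a_j|.$$
*Then $T$ contains a Fisher ball of dimension $k$ and radius $\gamma/\{k(k+1)\}$.*

*Proof.* Let $\bar\tau$ be the average of the $k+1$ points. Since $\tau_j\le(k+1)\bar\tau$, the norm $\|\cdot\|_{\bar\tau}$ is finite on their span. Since $\bar\tau\le b$, it dominates $\|\cdot\|_b$.

If $v=\sum_ja_j(\tau_j-\tau_0)$ has $\|v\|_{\bar\tau}\le\gamma/\{k(k+1)\}$, then $\sum_j|a_j|\le1/(k+1)$. So $\bar\tau+v$ is a convex combination of $\tau_0,\dots,\tau_k$. □

For an integer $D\ge1$, call $T$ *$(D,\zeta)$-flat* if there are a subspace $W\subset L^1$ of dimension less than $D$ and a nonnegative $r\in W$ with $\int r\le\zeta$, such that each $\tau\in T$ satisfies $|\tau-w|\le r$ for some $w\in W$.

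In the next theorem the crude dimension $D$ affects only the scale at which $N$ is evaluated.

**Theorem 9.** *Let $0<\eta\le1/2$ and $M=10^8D^{11}\eta^{-6}$. If $T\subset L^1_+$ is convex and $(D,1/M)$-flat, then*

$$\rho(T)\le(1+2\eta)^2\{N(MT)+1\}.$$

*Proof.* Put $\zeta=1/M$ and $\varepsilon=\eta^3/(900D^2)$. Then

$$\sqrt\zeta\le\varepsilon/(8D^{7/2}).\tag{8}$$

Split $X$ by thinning into independent processes $X'$ and $X''$, with intensities $\eta\tau$ and $(1-\eta)\tau$. The first will select a convex set of dimension at most $N(MT)+1$. The second will be used for the uniform Bayes rule on that set.

*A pilot estimate.* Let

$$T_1=\{\sigma\in W:\ \tau'+r\le\sigma\le\tau'+3r\ \text{ for some }\tau'\in T\}.$$

This set is convex, and its members are at least $r$. For the true $\tau$, it contains $\sigma_\tau=w+2r$, and $\|\sigma_\tau-\tau\|_r\le3\sqrt\zeta$.

Apply the uniform Bayes rule for $\eta T_1$ to $X'$ and divide by $\eta$. By Theorem 2(iii), the result $g\in T_1$ satisfies

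$$\big(E\|\tau-g\|_g^2\big)^{1/2}\le\sqrt{D/\eta}+3\sqrt\zeta .$$

Set $s=1+\|\sigma_\tau-g\|_g$. Since $g\ge r$ and $6\sqrt\zeta\le1$,

$$(Es^2)^{1/2}\le2+\sqrt{D/\eta}<3\sqrt{D/\eta}.\tag{9}$$

Because $g$ is relatively interior to $T_1$, it can be rounded to a countable dense subset with arbitrarily small error, both relative to $g$ pointwise and in $\|\cdot\|_g$. We do this, preserving the outer inequality in (9). The choices made below are then measurable in $X'$.

*Selecting directions.* Condition on $X'$. The set
$$Q=\{\sigma\in T_1:\|\sigma-g\|_g\le1\}$$
is convex and bounded, and it contains $g$. Let $c\in Q$ be its centroid. By (7), $\sigma\le Dc$ for all $\sigma\in Q$. In particular, $\|\cdot\|_c\le\sqrt D\,\|\cdot\|_g$.

Let $U$ be the span of $Q-c$, with norm $\|\cdot\|_c$. Apply Lemma 7 to $Q-c$ with $n=D$, obtaining $v_j=\sigma_j-c$ for $j=1,\dots,k$. These vectors are linearly independent, so $k<D$. Thus every point of $Q-c$ is within $2\varepsilon$ of their span $V$.

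*Counting the directions.* We claim that $k\le N(MT)$, and may assume $k\ge1$. Put $\sigma_0=c$, and choose $\tau_j\in T$ with $r\le\sigma_j-\tau_j\le3r$ for $j=0,\dots,k$. Then $|\tau_j-\tau_0-v_j|\le2r$. Also $\|r\|_c\le\sqrt\zeta$, because $c\ge r$. By (8),

$$\Big\|\sum_ja_j(\tau_j-\tau_0)\Big\|_c\ge\Big(\frac\varepsilon{2D}-2D\sqrt\zeta\Big)\max_j|a_j|\ge\frac\varepsilon{4D}\max_j|a_j| .$$

Every $\tau_j$ is at most $Dc$. Lemma 8, with $b=Dc$ and $\gamma=\varepsilon/(4D^{3/2})$, gives a $k$-dimensional Fisher ball in $T$. Its radius is at least $\varepsilon/(4D^{7/2})\ge M^{-1/2}$, which proves the claim.

*Restoring positivity.* Projection on $c+V$ may produce negative values. One further dimension repairs this. Let $h=(\sum_iu_i^2)^{1/2}$, where $(u_i)$ is an orthonormal basis of $U$. Then $\|h\|_c\le\sqrt D$, and $|u|\le\|u\|_c\,h$ for every $u\in U$. Define

$$T_2=\{\sigma\in c+V+\operatorname{span}(h):\ \sigma\ge\varepsilon c\}.$$

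This convex set has dimension at most $k+1$. It depends on the data only through $g$.

We show that $T_2$ approximates $\tau$. The point $\sigma'=g+(\sigma_\tau-g)/s$ lies in $Q$, and

$$\sigma_\tau-c=s(\sigma'-c)-(s-1)(g-c).$$

So $\sigma_\tau-c=v+u$, with $v\in V$, $u\in U$ and $\|u\|_c\le4\varepsilon s$. Moreover,
$$\|\sigma_\tau-c\|_c\le\sqrt D\,\|\sigma_\tau-c\|_g\le\sqrt D\,s.$$
Now put

$$\nu=c+(1-\varepsilon)v+\|u\|_c\,h .$$

Then $\nu\ge\varepsilon c+(1-\varepsilon)\sigma_\tau\ge\varepsilon c$, so $\nu\in T_2$. We also have

$$\nu-\sigma_\tau=-\varepsilon(\sigma_\tau-c)-(1-\varepsilon)u+\|u\|_c\,h,$$

whose norm is at most $9\sqrt D\,\varepsilon s$. Adding $\|\sigma_\tau-\tau\|_c\le3\sqrt\zeta\le\varepsilon$ and rescaling the norm gives

$$\|\nu-\tau\|_{\varepsilon c}\le10\sqrt{D\varepsilon}\;s.\tag{10}$$

*The final estimate.* Apply the uniform Bayes rule for $(1-\eta)T_2$ to $X''$, and divide by $1-\eta$ to obtain $\delta$. Theorem 2(iii) and (10) give

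$$\big(E[L(\delta,\tau)\mid X']\big)^{1/2}\le\Big(\frac{N(MT)+1}{1-\eta}\Big)^{1/2}+10\sqrt{D\varepsilon}\;s .$$

By (9), the last term has root mean square at most $30D\sqrt{\varepsilon/\eta}=\eta$. Minkowski's inequality and the bound $(1-\eta)^{-1/2}\le1+\eta$ complete the proof. □

## 5. Asymptotics and examples

*Asymptotics.* Observing for time $m$ replaces $T$ by $mT$. When $N(mT)$ grows more slowly than every power of $m$, flatness is automatic. The next lemma is proved in the Appendix.

**Lemma 10.** *Let $T\subset L^1_+$ be convex, with $\sup_T\int\tau<\infty$ and $N(mT)\le m^{o(1)}$. For every $A>0$, the set $T$ is $(n+2,n^{-A})$-flat for all large $n$.*

Call a positive, eventually nondecreasing function $\psi$ a *regular logarithmic rate* if

$$\lim_{\kappa\downarrow1}\ \limsup_{m\to\infty}\ \psi(m^\kappa)/\psi(m)=1 .$$

Examples are positive constants and the functions $c(\log m)^a(\log\log m)^b$ with $a,c>0$. For $\kappa$ near 1 and large $m$, we have $\psi(m^\kappa)\le2\psi(m)$. Iterating this shows that $\psi$ is bounded by a power of $\log m$.

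**Theorem 11.** *Let $T\subset L^1_+$ be convex, with $\sup_T\int\tau<\infty$.*

(i) *If $N(mT)\le m^{o(1)}$, then for every $\kappa>1$, as $m\to\infty$,*

$$(1-o(1))\,N(m^{1/\kappa}T)\le\rho(mT)\le(1+o(1))\,N(m^\kappa T).$$

(ii) *For every regular logarithmic rate $\psi$,*

$$\rho(mT)\sim\psi(m)\quad\text{if and only if}\quad N(mT)\sim\psi(m).$$

*Proof.* (i) Fix $0<\eta\le1/2$ and let $k=N(m^{1/\kappa}T)$. The set $mT$ contains a Fisher ball of dimension $k$ and radius $m^{(1-1/\kappa)/2}$. This radius eventually exceeds $\pi k\eta^{-3/2}$. Proposition 5 gives the lower bound, since $\eta$ is arbitrary.

A convex set of finite dimension $d$ contains a $d$-dimensional Fisher ball about each relatively interior point. For such a $T$, we therefore have $N(mT)=d$ eventually, and Theorem 2 gives the upper bound.

If $T$ has infinite dimension, the same observation applied to its subsets shows that $N(mT)\to\infty$. Take $D=\lfloor m^{(\kappa-1)/12}\rfloor$. By Lemma 10, $T$ is $(D,m^{-\kappa})$-flat for large $m$, so $mT$ is $(D,m^{1-\kappa})$-flat. The number $M$ in Theorem 9 is eventually at most $m^{\kappa-1}$. Hence

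$$\rho(mT)\le(1+2\eta)^2\{N(m^\kappa T)+1\},$$

and the upper bound follows.

(ii) If $N(mT)\sim\psi(m)$, apply (i) and let $\kappa\downarrow1$.

Conversely, suppose that $\rho(mT)\sim\psi(m)$. Assume that, for some $a>0$, we had $N(mT)\ge k=\lceil m^a\rceil$ along a sequence $m\to\infty$. Proposition 5 with $\eta=1/6$ would give $\rho(216\pi^2k^2mT)\ge k/2$, contradicting the logarithmic growth of $\psi$. So (i) applies, and it gives

$$(1-o(1))\,\psi(m^{1/\kappa})\le N(mT)\le(1+o(1))\,\psi(m^\kappa).$$

Let $\kappa\downarrow1$. □

*Examples.* The first example is exact. In the other two, Theorem 11 reduces the statistical problem to a count of polynomials. The letter $C$ denotes constants that do not depend on $j$ or $m$.

**Example A.** *Linear inverse problems.* Let $T=\{b+A\lambda:\lambda\ge0\}\subset R^p_+$, where $A$ and $b$ have nonnegative entries. For estimation of the mean $\tau=b+A\lambda$, Theorem 6 gives

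$$\rho(T)=\operatorname{rank}A .$$

The conditioning of $A$, its pattern of zeros and the size of the background play no part. Under any further convex constraint on $\lambda$, the uniform Bayes rule for the smaller set still has risk at most $\operatorname{rank}A$.

**Example B.** *Gaussian blur.* Let $\phi$ be the standard normal density on $R^q$, and let $Y\subset R^q$ be compact with nonempty interior. Let $T$ consist of the densities $\phi*F$, with $F$ a probability measure on $Y$. Then, for fixed $q$ and $Y$,

$$\rho(mT)\sim\frac1{q!}\Big(\frac{\log m}{\log\log m}\Big)^q.\tag{11}$$

To bound $N(mT)$ above, suppose that $T$ contains a Fisher ball of radius $m^{-1/2}$ and dimension greater than $\binom{j+q}q$. Each $v\in V$ equals $\phi*\omega$ for a unique signed measure $\omega$ on $Y$, depending linearly on $v$. We can therefore choose $v$ with $\|v\|_{\tau_0}=m^{-1/2}$ so that $\omega$ annihilates $e^{-|y|^2/2}P(y)$ for all polynomials $P$ of degree at most $j$.

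This $\omega$ has total variation at most 2. With $a=\max_Y|y|$, Taylor expansion of $e^{x\cdot y}$ gives the first of the bounds

$$|v(x)|\le2\phi(x)e^{a|x|}\frac{(a|x|)^{j+1}}{(j+1)!},\qquad \tau_0(x)\ge\phi(x)e^{-a|x|-a^2/2}.$$

The second holds for every member of $T$. Integrating $v^2/\tau_0$, we get $m^{-1}\le(C/j)^j$. Thus $N(mT)\le\binom{j+q}q$ as soon as $(j/C)^j>m$.

For the lower bound, let $F_0$ be uniform on a cube in $Y$, and put $\tau_0=\phi*F_0$. Let $P$ have degree at most $j$ and satisfy $\int P\,dF_0=0$. Put $v=\phi*(PF_0)$. Then $\tau_0+v\in T$ whenever $|P|\le1$ on the cube.

Write $\|P\|$ for the norm in $L^2(F_0)$. Expansion in Legendre polynomials gives $|P(z)|\le C^j(1+|z|)^j\|P\|$ for complex $z$. With $Z$ standard normal, the polynomial $\tilde P(x)=EP(x+iZ)$ satisfies
$$\phi*\tilde P=P,\qquad \int\tilde P^2\tau_0\le(Cj)^j\|P\|^2.$$
Consequently

$$\|P\|^2=\int\tilde Pv\le(Cj)^{j/2}\|P\|\,\|v\|_{\tau_0}.$$

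After enlarging $C$, it follows that $|P|\le(Cj)^{j/2}\|v\|_{\tau_0}$ on the cube. So $N(mT)\ge\binom{j+q}q-1$ when $(Cj)^j\le m$.

Both thresholds for $j$ are asymptotic to $\log m/\log\log m$. Theorem 11 now gives (11).

**Example C.** *Frequencies of frequencies.* Fix $a>0$. Let $T$ consist of the probability functions on $\{0,1,2,\dots\}$ that are mixtures of Poisson laws with means in $[0,a]$. Their lower envelope vanishes at every $x\ge1$. Nevertheless,

$$\rho(mT)\sim\log m/\log\log m .$$

Indeed, a Fisher ball in $T$ of radius $m^{-1/2}$ and dimension greater than $j$ has a direction $v$ of norm $m^{-1/2}$ that vanishes at $0,\dots,j-1$. Positivity gives $|v|\le\tau_0$, so
$$m^{-1}\le\sum_{x\ge j}\tau_0(x)\le a^j/j!.$$

For the lower bound, repeat the argument of Example B with $F_0$ uniform on $[0,a]$. Form $\tilde P$ by replacing each power $y^l$ in $P$ with $x(x-1)\cdots(x-l+1)$. The coefficients of $P$ are at most $C^j\|P\|$ in absolute value. Under a Poisson law of mean $y\le a$, this falling factorial has mean $y^l$ and, for $l\le j$, second moment

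$$\sum_{i\le l}\binom li^2i!\,y^{2l-i}\le(Cj)^j .$$

Thus $N(mT)\ge j$ when $(Cj)^j\le m$, and the two thresholds again agree to first order.

## 6. Discussion

For a Gaussian mean under squared error, Katz (1961) proved that the uniform prior gives a minimax rule on a half-line. Hartigan (2004) showed that on any closed convex set with nonempty interior its risk never exceeds the dimension. Tsukuma and Kubokawa (2008) treat minimaxity on polyhedral cones. Theorems 2(i) and 6 are Poisson counterparts of these results. In the Gaussian case a linear constraint is removed by sufficiency, whereas a linear Poisson model generally admits no such reduction. For full-dimensional Poisson constraints, Johnstone and MacGibbon (1992, 1993) found the second-order term of the minimax risk under their loss.

For the full probability simplex, Corollary 4(i) is the known bound for Laplace's rule. Kamath, Orlitsky, Pichapati and Suresh (2015) show that its chi-square form is asymptotically sharp. The exchangeability argument for that rule can be found in Mourtada and Gaïffas (2022).

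For mixtures of $d+1$ arbitrary densities, the closest work is that of Compton, Lugosi, Mourtada, Qian and Zhivotovskiy (2026). They obtain Kullback–Leibler risk of order $d/n$ by covering arguments, with further logarithmic factors under misspecification. Corollary 4 gives constant 1 for the larger chi-square loss. It also gives a Kullback–Leibler oracle inequality with no logarithmic factor in $n$. Their optimal high-probability bounds are not implied by our results, which concern expectations. For exp-concave losses, Koren and Levy (2015) and Mehta (2017) obtain the order $d/n$ under smoothness or Lipschitz conditions, which Corollary 4(ii) does not require.

Several devices used here are borrowed. Comparing a convex set with a shrunken copy is the method by which Blum and Kalai (1999) analyzed the universal portfolio of Cover (1991). Hazan, Agarwal and Kale (2007) extended it to exp-concave losses. There it yields cumulative regret of order $d\log n$. Here, differentiation at $t=0$ turns it into the leave-one-out inequality (4). Localizing with a pilot estimate is also part of the approach of Compton et al. (2026). Lemma 7 is a form of the classical determinant argument for comparing widths [cf. Mityagin and Henkin (1963)].

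Entropy methods determine minimax rates up to constants under conditions on the densities; see Yang and Barron (1999) and Shrotriya and Neykov (2022). Sharp constants are known for particular shapes, such as ellipsoids and classes of analytic functions in Gaussian noise [Pinsker (1980); Golubev, Levit and Tsybakov (1996)]. Within the logarithmic range, Theorem 11 requires only convexity and bounded mass.

**Remark 1.** Squared Hellinger loss $\int(\sqrt\delta-\sqrt\tau)^2$ is at most $K(\tau,\delta)$, which is at most $L(\delta,\tau)$. The proof of Proposition 5 applies to squared Hellinger loss with an extra factor $1/4$. So when the equivalent conditions of Theorem 11(ii) hold, the minimax risks for both smaller losses also have order $N(mT)$. We have not determined their constants.

Jia, Polyanskiy and Wu (2023) listed the Hellinger rate for the i.i.d. form of Example B as an open problem. The lower bound of order $(\log n)/n$ that they quote from Kim (2014) uses mixing distributions of unbounded support, so it does not conflict with (11). Our claim of novelty in that example concerns the constant.

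**Remark 2.** The estimate enters the loss (1) as it does a Wald statistic. By Theorem 2(i) and Markov's inequality, the ellipsoid $\{\sigma:\|\sigma-\delta\|_\delta^2\le d/\alpha\}$ has coverage at least $1-\alpha$ at every point of a $d$-dimensional convex model. This holds at any count level.

**Remark 3.** Theorem 11 does not cover classes for which $N(mT)$ grows like a power of $m$. For a Sobolev ellipsoid, a fixed fraction of the relevant directions is only partly resolved. Optimal shrinkage in those directions affects the constant, so a simple count of dimensions should not be expected to give it.

## APPENDIX

*Proof of Lemma 7.* Put $\Delta_0=1$. For $1\le k\le n$, let

$$\Delta_k=\sup\ \varepsilon^{-k}\,\big|\det\big(g_i(v_j)\big)_{i,j\le k}\big|,$$

where the supremum is over $v_j\in B$ and linear functionals $g_i$ of norm at most 1. These numbers are finite. Choose $k\in\{0,\dots,n\}$ to maximize $\Delta_k$. Then choose $v_j$ and $g_i$ whose determinant has absolute value $J\ge\varepsilon^k\Delta_k/2$, with $J=1$ if $k=0$.

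Every minor of order $k-1$ has absolute value at most $\varepsilon^{k-1}\Delta_{k-1}\le2J/\varepsilon$. So the inverse matrix has entries bounded by $2/\varepsilon$. If $v=\sum_ja_jv_j$, it follows that

$$|a_j|\le\frac2\varepsilon\sum_i|g_i(v)|\le\frac{2n}\varepsilon\|v\| .$$

Now suppose that $k<n$, and let $v\in B$ be at distance $t$ from the span. By the Hahn–Banach theorem, some functional of norm at most 1 vanishes on the span and equals $t$ at $v$. Adjoining this functional and $v$ gives a determinant of absolute value $Jt$. Hence $Jt\le\varepsilon^{k+1}\Delta_{k+1}\le2\varepsilon J$. □

*Proof of Lemma 10.* Fix $\tau_0\in T$. Apply Lemma 7 to $T-\tau_0$ in the $L^1$ norm, with $\varepsilon=n^{-A-2}$, obtaining $v_j=\tau_j-\tau_0$ for $j\le k$.

Let $b=\sum_{j=0}^k\tau_j$. Then $\int b=O(n)$, and $\int|v|\le(\int b)^{1/2}\|v\|_b$ for every $v$. If $k\ge1$, Lemma 8 therefore gives a $k$-dimensional Fisher ball in $T$, whose radius is at least $n^{-A-6}$ for large $n$. Thus

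$$k\le N(n^{2A+12}T)<n$$

for all large $n$. By Lemma 7, every member of $T$ is within $L^1$ distance $2n^{-A-2}$ of $W_n=\operatorname{span}(\tau_0,\dots,\tau_k)$, which has dimension at most $n$.

It remains to make this approximation pointwise. Auerbach's lemma gives every $q$-dimensional normed space a basis of unit vectors whose coordinate functionals have norm 1. For a subspace of $L^1$, let $h$ be the sum of the absolute values of such a basis. Then $\int h=q$, and $|w|\le h\int|w|$ throughout the subspace.

Put $n_l=2^ln$, and let $h_l$ be this function for $W_{n_l}+W_{n_{l+1}}$. Then $\int h_l\le3n_l$. Given $\tau\in T$, let $w_l$ be a nearest point of $W_{n_l}$. We have $w_l\to\tau$ in $L^1$ and $\int|w_{l+1}-w_l|\le4n_l^{-A-2}$. Therefore

$$|\tau-w_0|\le r:=\sum_{l\ge0}4n_l^{-A-2}h_l,\qquad \int r\le24n^{-A-1}\le n^{-A}$$

for large $n$. The function $r$ does not depend on $\tau$, and $W=W_n+\operatorname{span}(r)$ has dimension less than $n+2$. □

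## REFERENCES

BLUM, A. and KALAI, A. (1999). Universal portfolios with and without transaction costs. *Machine Learning* **35** 193–205.

COMPTON, S., LUGOSI, G., MOURTADA, J., QIAN, J. and ZHIVOTOVSKIY, N. (2026). Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142.

COVER, T. M. (1991). Universal portfolios. *Math. Finance* **1** 1–29.

GILL, R. D. and LEVIT, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

GOLUBEV, Y. K., LEVIT, B. Y. and TSYBAKOV, A. B. (1996). Asymptotically efficient estimation of analytic functions in Gaussian noise. *Bernoulli* **2** 167–181.

HARTIGAN, J. A. (2004). Uniform priors on convex sets improve risk. *Statist. Probab. Lett.* **67** 285–288.

HAZAN, E., AGARWAL, A. and KALE, S. (2007). Logarithmic regret algorithms for online convex optimization. *Machine Learning* **69** 169–192.

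JIA, Z., POLYANSKIY, Y. and WU, Y. (2023). Entropic characterization of optimal rates for learning Gaussian mixtures. arXiv:2306.12308.

JOHNSTONE, I. M. and MACGIBBON, K. B. (1992). Minimax estimation of a constrained Poisson vector. *Ann. Statist.* **20** 807–831.

JOHNSTONE, I. M. and MACGIBBON, K. B. (1993). Asymptotically minimax estimation of a constrained Poisson vector via polydisc transforms. *Ann. Inst. H. Poincaré Probab. Statist.* **29** 289–319.

KAMATH, S., ORLITSKY, A., PICHAPATI, D. and SURESH, A. T. (2015). On learning distributions from their samples. *Proc. Mach. Learn. Res.* **40** 1066–1100.

KATZ, M. W. (1961). Admissible and minimax estimates of parameters in truncated spaces. *Ann. Math. Statist.* **32** 136–142.

KIM, A. K. H. (2014). Minimax bounds for estimation of normal mixtures. *Bernoulli* **20** 1802–1818.

KOREN, T. and LEVY, K. Y. (2015). Fast rates for exp-concave empirical risk minimization. *Adv. Neural Inf. Process. Syst.* **28**.

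LAST, G. and PENROSE, M. (2017). *Lectures on the Poisson Process*. Cambridge Univ. Press.

MEHTA, N. A. (2017). Fast rates with high probability in exp-concave statistical learning. *Proc. Mach. Learn. Res.* **54** 1085–1093.

MITYAGIN, B. S. and HENKIN, G. M. (1963). Inequalities between $n$-diameters. *Trudy Sem. Funktsional. Anal. Voronezh* **7** 97–103 (in Russian).

MOURTADA, J. and GAÏFFAS, S. (2022). An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. *J. Mach. Learn. Res.* **23**(31) 1–49.

PINSKER, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission* **16** 120–133.

SHROTRIYA, S. and NEYKOV, M. (2022). Revisiting Le Cam's equation: exact minimax rates over convex density classes. arXiv:2210.11436.

TSUKUMA, H. and KUBOKAWA, T. (2008). Stein's phenomenon in estimation of means restricted to a polyhedral convex cone. *J. Multivariate Anal.* **99** 141–164.

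YANG, Y. and BARRON, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* **27** 1564–1599.
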